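# Lower Bounds for Expression Evaluation with Power-of-Two Moves

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a data parallel machine, the cost of evaluating an array expression depends on where its intermediate results are computed. Gilbert and Schreiber showed how to choose these places quickly when the communication metric is robust. They left open the power-of-two-news metric, in which a shift by any power of two has unit cost.

We determine the complexity of this case for an expression with $n$ operands on $N=2^B$ processors in a row or a ring. With addresses written in binary, the problem is NP-complete. Dynamic programming over all processors takes time $O(nN\log N)$. The Strong Exponential Time Hypothesis excludes time $O((nN)^{1-\varepsilon})$, whatever the polynomial relation between $n$ and $N$. For the ring we give a $(1+\varepsilon)$-approximation algorithm that runs in time $2^{O(1/\varepsilon)}n\log^2N$. Its exponential dependence on $1/\varepsilon$ is necessary under the Gap Exponential Time Hypothesis.

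Without any hypothesis, we show that the compact description of subexpressions behind the robust case fails completely on the ring. Up to an additive constant, every integer function that changes by at most one along each link is the cost table of some expression.

**Keywords:** data parallel architecture, Steiner trees, signed binary representations, fine-grained complexity.

## 1 Introduction

### 1.1 The problem

Two arrays must be aligned before a parallel machine can combine them elementwise. A compiler that knows the positions of the operands of an expression must therefore choose a position for every operation. The aim is to minimize the total distance that data travel along the edges of the expression tree.

Gilbert and Schreiber [6] solve this problem in two passes over the tree for the metrics they call *robust*. In such a metric, all that matters about a subexpression is the set of places where it is cheapest to evaluate. On a hypercube with $N$ processors this set is a subcube, and an expression with $n$ operands is placed in time $O(n\log N)$. They also ask about the *power-of-two-news metric*, suggested by the Connection Machine, in which an array can be shifted along a grid axis by any power of two at unit cost. They report no results for it.

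For an example, take at least eight processors along one axis, name each operand by its position, and consider

$$\Big(\big((0\circ1)\circ(2\circ3)\big)\circ(0\circ4)\Big)\circ3 .$$

The subexpression in the outer parentheses has minimum cost 4, attained only at position 0. The two-pass algorithm evaluates it there and spends two more moves on the last operation, for a total of 6. It is better to evaluate $0\circ1$ at position 1, $0\circ4$ at position 4, and everything else at position 3, for a total of 5. Thus the metric is not robust.

One might still hope for a running time close to that for the hypercube, since the network contains a spanning hypercube and has less than twice its degree. We show that this hope fails. Let $N$, a power of two, be the length of the axis. We call the axis a *ring* if shifts wrap around and a *row* if they do not.

- On the ring, a subexpression can have any cost table that the triangle inequality permits, up to an additive constant. On both the ring and the row, summarizing a subexpression takes $\Omega(N)$ bits in the worst case (Theorem 3 and Lemma 6).
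- On both, the problem is NP-complete. Under the Strong Exponential Time Hypothesis (SETH), it cannot be solved in time $O((nN)^{1-\varepsilon})$ or $2^{o(n)}N^{1-\varepsilon}$ (Theorem 9). Tabulating a cost for every operation at every processor, in time $O(nN\log N)$, is then essentially optimal.
- On both, the problem can be solved in time $2^{O(n)}\log N$. The Exponential Time Hypothesis (ETH) excludes $2^{o(n+\log N)}$ (Theorems 9 and 10).
- On the ring, the optimum can be approximated within $1+\varepsilon$ in time $2^{O(1/\varepsilon)}n\log^2N$. Gap-ETH excludes $2^{o(1/\varepsilon)}(n\log N)^{O(1)}$ (Theorems 9 and 11).

The time lower bounds come from one construction, Theorem 7. It makes the optimal positions of an expression spell out exactly the words of a given length that a finite automaton accepts. The number of operands does not depend on the length of the words.

The closest earlier work after [6] is that of Chatterjee, Gilbert, Schreiber, and Teng [3]. They give dynamic programming algorithms for grids, nearest-neighbor rings, hypercubes, fat-trees, and the discrete metric. Dynamic programming for a general metric is due to Sankoff and Rousseau [13]. For edit distance the problem is NP-hard [5, 14], and Wang, Jiang, and Lawler [14] give an approximation scheme that optimizes pieces of the tree of size exponential in $1/\varepsilon$. We know of no earlier lower bound for the power-of-two-news metric.

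### 1.2 Definitions

Let $N=2^B$ with $B\ge2$, and let $P=\{0,\dots,N-1\}$ be the set of *positions*. Positions in the input are written with $B$ bits. Logarithms are to base two, and intervals consist of integers.

A *step* is a number $\pm2^j$ with integer *exponent* $j\ge0$. Two positions are adjacent on the row if their difference is a step. They are adjacent on the ring if their difference is congruent modulo $N$ to a step of exponent less than $B$. We write $d$ for shortest-path distance. Statements apply to both the row and the ring unless we name one of them. Distances are at most $B$, since one step can flip any bit.

**Lemma 1** *The distance $d(p,q)$ is the least number of steps of exponent less than $B$ whose sum is $q-p$, exactly on the row and modulo $N$ on the ring.*

**Proof.** We need only order the steps so that the path stays on the row. While steps of both signs remain, take a positive step from a position below $N/2$ and a negative step from any other position. After that, the path moves monotonically to $q$. ∎

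For an integer $z$, let $w(z)$ be the least number of steps, of any exponents, with sum $z$. The *line* is $\mathbb Z$ with the metric $w(q-p)$.

We use the terminology of [6] for trees. A *tree* $T$ is rooted, every internal node has two children, and every leaf has a fixed position. An *embedding* $\pi$ gives positions to the internal nodes. Its cost is the sum of the lengths of the edges. The least cost is $\mathrm{mincost}(T)$, and $\mathrm{Opt}(T)$ is the set of root positions in embeddings of that cost. In any metric, the *generalized intersection* $X\overset{*}{\cap}Y$ consists of the points whose distances to $X$ and to $Y$ add up to the distance between $X$ and $Y$.

The *profile* of $T$ is the extra cost of delivering its result to a specified position:

$$g_T(p)=\min_\pi\big(\mathrm{cost}(\pi,T)+d(\pi(\mathrm{root}),p)\big)-\mathrm{mincost}(T).$$

It is a nonnegative integer function that vanishes exactly on $\mathrm{Opt}(T)$. It is also *Lipschitz*, meaning that $|g_T(p)-g_T(q)|\le d(p,q)$. Hence $g_T\le d(\cdot,\mathrm{Opt}(T))$. We say that $T$ *realizes* a set $S$ if $g_T=d(\cdot,S)$. A leaf realizes its position. In a robust metric every tree realizes its Opt set [6, Theorem 2].

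The *join* $T=T_1\circ T_2$ has a new root with subtrees $T_1$ and $T_2$. Let $\mu=\min(g_{T_1}+g_{T_2})$. Conditioning on the position of the root shows that $\mathrm{Opt}(T)$ is the set where this minimum is attained, and that

$$
\begin{aligned}
\mathrm{mincost}(T)&=\mathrm{mincost}(T_1)+\mathrm{mincost}(T_2)+\mu,\\
g_T(p)&=\min_z\big(g_{T_1}(z)+g_{T_2}(z)-\mu+d(z,p)\big).
\end{aligned}\tag{1}
$$

We will use three consequences.

- The profile $g_T$ is the largest Lipschitz function that is at most $g_{T_1}+g_{T_2}-\mu$.
- If we join any number of trees whose Opt sets have a common point, their minimum costs add and their Opt sets are intersected.
- If $p$ denotes a leaf at position $p$, then $\mathrm{mincost}(T\circ p)=\mathrm{mincost}(T)+g_T(p)$ and $p\in\mathrm{Opt}(T\circ p)$.

**Lemma 2** *Let $S=\mathrm{Opt}(T)$, and suppose $g_T\ge d(\cdot,S)/\lambda$ with $\lambda\ge1$. Then the balanced join of $2^{\lceil\log\lambda\rceil}$ copies of $T$ realizes $S$. The hypothesis always holds with $\lambda=B$.*

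**Proof.** Suppose $g_T\ge\beta\, d(\cdot,S)$. The function $\min(2\beta,1)\,d(\cdot,S)$ is Lipschitz and at most $2g_T$, so it is at most $g_{T\circ T}$. Also $\mathrm{Opt}(T\circ T)=S$. Repeat until the coefficient is 1. For the last claim, note that outside $S$ we have $g_T\ge1$ and $d(\cdot,S)\le B$. ∎

## 2 Arbitrary profiles

The first theorem says that, on the ring, profiles have no properties beyond the obvious ones.

**Theorem 3** *On the ring, every integer Lipschitz function $g$ with minimum zero is the profile of a tree with at most $N^2\log N$ leaves.*

**Proof.** Suppose $T_1$ and $T_2$ realize disjoint sets $X$ and $Y$, and every point of either set is adjacent to a point of the other. At any $p$, the larger of $d(p,X)$ and $d(p,Y)$ is at least 1. Therefore

$$d(p,X)+d(p,Y)\ge1+d(p,X\cup Y),$$

with equality on $X\cup Y$. It follows that $T_1\circ T_2$ realizes $X\cup Y$.

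By induction, an arc of $2^j\le N$ consecutive positions is realized with $2^j$ leaves, since its halves differ by a step. Similarly, an arc of $2^j-1$ positions is realized with $2^j-1$ leaves for $1\le j\le B$. For this induction, split $[1,2^{j+1}-1]$ into $[1,2^j]$ and $[2^j+1,2^{j+1}-1]$. Each $x<2^j$ in the first part is adjacent to $x+2^j$, and $2^j$ is adjacent to $2^j+1$.

Taking $j=B$, we find that the zero function is the profile of a tree with $N$ leaves. The indicator function $\mathbf 1_a$ of any position $a$ is the profile of a tree with $N-1$ leaves.

Start from the zero function, and suppose we have reached a profile $h\le g$ with $h\ne g$. Among the positions $a$ with $h(a)<g(a)$, choose one that minimizes $h(a)$. A neighbor $a'$ with $h(a')<h(a)$ would have $g(a')=h(a')\le g(a)-2$, which is impossible. Hence $h+\mathbf 1_a$ is Lipschitz. It is at most $g$, so its minimum is zero. Joining the trees for $h$ and $\mathbf 1_a$ therefore gives the profile $h+\mathbf 1_a$.

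We reach $g$ after at most $(N-1)B$ joins, using at most $N+(N-1)^2B\le N^2B$ leaves. ∎

Suppose an algorithm replaces a subtree $T$ by a summary before it sees the rest of the expression. The summary must determine $\mathrm{mincost}(T\circ p)$ for every $p$, and so it determines $g_T$. All $2^N-1$ nonempty sets occur as $\mathrm{Opt}(T)$, so some summaries have at least $N-1$ bits. This is the right order for storing a profile, because $g_T(p+1)-g_T(p)$ has only three possible values.

## 3 Expressions of bounded size

The trees of Theorem 3 are larger than the machine. To bound running times we need small trees with complicated Opt sets. We divide an address into short fields and make one tree carry out a different construction in every field at once.

### 3.1 Carries

A list of steps is *shortest* if no list with fewer terms has the same sum. Every sublist of a shortest list is shortest. The exponents in a shortest list are distinct, since two steps with the same exponent can be cancelled or merged. These lists are the minimal signed binary representations, whose study goes back to Reitwiesner [12]. We prove the two facts that we need.

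**Lemma 4**

1. *If a shortest list has sum $z$ and largest exponent $e$, then $\frac58\,2^e<|z|<\frac74\,2^e$.*
2. *Let $|a|\le2^{L-3}$ and $\gamma\in\{-1,0,1\}$. A list of steps of exponent less than $L$ with sum $a+\gamma2^L$ has at least $w(a)+2|\gamma|$ terms.*

**Proof.** For the first part, assume by symmetry that the leading step is $+2^e$. Write the coefficients of $2^e,2^{e-1},\dots$ in order, continuing with zeros below $2^0$. The sequence cannot begin with $(1,1,1)$, $(1,-1)$, or $(1,0,-1,-1)$, because

$$4+2+1=8-1,\qquad 2-1=1,\qquad 8-2-1=4+1.$$

The first exclusion gives $z<2^{e+1}-2^{e-2}$. The other two give $z>2^e-2^{e-1}+2^{e-3}$.

The second part is immediate for $\gamma=0$, so by symmetry take $\gamma=1$. The sum lies between $\frac78 2^L$ and $\frac98 2^L$. By the first part, every shortest list for it has leading step $+2^L$, and hence has $w(a)+1$ terms. A list without that step is not shortest, so it has at least $w(a)+2$ terms. ∎

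Choose $0=e_0<e_1<\dots<e_k<B$. For $0\le i<k$, *field* $i$ consists of bits $e_i$ through $e_{i+1}-1$. We assume throughout that its *width* $L_i=e_{i+1}-e_i$ satisfies $6\le L_i\le L$. A value for field $i$ is *small* if it lies in $[0,2^{L_i-3})$. For sets $X_i$ of small values, write

$$\prod_iX_i=\Big\{\sum_ix_i2^{e_i}: x_i\in X_i\Big\}\subseteq P .$$

Lemma 4 shows that sending a carry out of a field costs two steps, while receiving one saves at most one. This gives a weak form of robustness for products, with a constant independent of the number of fields.

**Lemma 5**

1. *If $x=\sum x_i2^{e_i}$ and $y=\sum y_i2^{e_i}$ have small values in all fields, then $d(x,y)=\sum w(y_i-x_i)$.*
2. *Let $X_i$, $Y_i$, and $Z_i=X_i\overset{*}{\cap}Y_i$ be nonempty sets of small values, where the generalized intersection is taken on the line. Let $X,Y,Z$ be their products. Let $D_i$ be the distance from $X_i$ to $Y_i$ on the line, and let $D=\sum D_i$. Then every $p\in P$ satisfies*
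$$d(p,X)+d(p,Y)\ge D+\frac{d(p,Z)}{4L},$$
*with equality for $p\in Z$.*

**Proof.** Take $x$ and $y$ with small values, and put $a_i=y_i-x_i$. By Lemma 4, a shortest list for $a_i$ has exponents less than $L_i$. Lemma 1 then gives $d(x,y)\le\sum w(a_i)$.

Now let $p$ be any position, and take shortest paths from $x$ to $p$ and from $p$ to $y$. In either path, the steps of exponent less than $e_k$ form a shortest list. To see this, note first that their exponents are distinct, since otherwise Lemma 1 would let us cancel or merge two of them. Their sum therefore has absolute value less than $2^{e_k}$. By Lemma 4, a shortest list for this sum has exponents at most $e_k<B$, and so it can be substituted into the path.

Let $u_i2^{e_i}$ and $v_i2^{e_i}$ be the sums of the steps with exponents in field $i$ in the first and second path, respectively. Let $c_i$ be the number of these steps in the two paths together. Let $t$ be the total number of steps of exponent at least $e_k$. Then

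$$d(x,p)+d(p,y)=t+\sum_ic_i .$$

Define the carries

$$\gamma_i=2^{-e_i}\sum_{j<i}(u_j+v_j-a_j)2^{e_j},\qquad 0\le i\le k .$$

They are integers, because all the steps together add up to $y-x$ modulo $N$. By Lemma 4, the $u_j$ together contribute less than $7/8$ to $|\gamma_i|$, and so do the $v_j$. The $a_j$ contribute less than $1/8$, because the field values of $x$ and $y$ are small. Thus $|\gamma_i|\le1$. We also have $\gamma_0=0$ and

$$u_i+v_i+\gamma_i=a_i+\gamma_{i+1}2^{L_i}.$$

The left side is a sum of $c_i+|\gamma_i|$ steps of exponent less than $L_i$. Lemma 4 gives

$$c_i+|\gamma_i|\ge w(a_i)+2|\gamma_{i+1}|.\tag{2}$$

Summing over $i$ gives $\sum c_i\ge\sum w(a_i)$. The case $p=x$ completes the proof of the first part.

For the second part, choose $x\in X$ and $y\in Y$ nearest to $p$, and put $\Delta=d(p,X)+d(p,Y)-D$. By (2), the integers

$$\sigma_i=c_i+|\gamma_i|-2|\gamma_{i+1}|-D_i$$

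are nonnegative. Summing them shows that

$$\Delta\ge t+\sum_{i<k}\sigma_i+\sum_{i\le k}|\gamma_i| .$$

Call field $i$ *good* if $\sigma_i=\gamma_i=\gamma_{i+1}=0$, and *bad* otherwise. At most $2(\Delta-t)$ fields are bad.

In a good field, $u_i+v_i=a_i$ and $c_i=D_i$. The distances on the line from $z_i=x_i+u_i$ to $X_i$ and $Y_i$ then add up to at most $D_i$, so $z_i\in Z_i$. In a bad field, choose any $z_i\in Z_i$. This defines a point $z\in Z$.

To travel from $z$ to $p$, use the steps of the first path that have exponent at least $e_k$, and add $(x_i-z_i+u_i)2^{e_i}$ for each bad field. Each of $x_i-z_i$ and $u_i$ is a sum of at most $L$ steps of exponent less than $L_i$. By Lemma 1,

$$d(p,Z)\le t+2L\cdot2(\Delta-t)\le4L\Delta .$$

Finally, if $p\in Z$, the first part gives $\Delta=0$. ∎

### 3.2 Products

Put $M_i=2^{L_i-5}$. A value for field $i$ is *legal* if it lies in $[M_i,2M_i)$, that is, if its five leading bits are $00001$. The remaining bits are its *content*.

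**Lemma 6** *Every product $\prod S_i$ of nonempty sets of legal values is realized by a tree with at most $(16L)^{2L}$ leaves. For fixed $L$, the tree and its minimum cost can be computed in time polynomial in $B$.*

**Proof.** We first build one set $S_i$ from single points by generalized intersections on the line. Two rules suffice, and both follow directly from the definition.

- If $X$ and $Y$ meet, then $X\overset{*}{\cap}Y=X\cap Y$.
- If $Y=X+2^j$ is disjoint from $X$, then $X\overset{*}{\cap}Y=X\cup Y$.

Write $M=M_i=2^b$, where $b\ge1$. The second rule builds any interval of $M$ integers by a formula of depth $b$. For a legal value $a$, the first rule then builds

$$I=[a,a+M-1]\cap[a+1,a+M]=[a+1,a+M-1],$$

and likewise builds $I-M$. The second rule gives $I\cup(I-M)$, which contains every legal value except $a$.

Thus $S_i$ is the intersection of $[M,2M)$ with at most $M-1$ sets of this kind. Taking the intersections in balanced order gives a formula of depth at most $2b+2\le2L$. Every set in the formula lies in $[0,3M)$, so all its values are small. Using $X\overset{*}{\cap}X=X$, we pad the formula to a complete binary tree of depth $2L$ with single points at its leaves.

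The formulas for all fields now have the same shape. At each node of this shape, take the product of the sets in the different fields. We realize these products from the bottom up. At a leaf the product is a single position. At an internal node with product $Z$, suppose the products $X$ and $Y$ at the children have been realized, and join their trees. By Lemma 5, this join has $\mu=D$, Opt set $Z$, and profile at least $d(\cdot,Z)/(4L)$. By Lemma 2, fewer than $8L$ copies of it realize $Z$.

The number of leaves grows by a factor of at most $16L$ per level. We know $\mu$ at every join, so (1) gives the minimum cost. ∎

In particular, for $B\ge7$ we may take a single field of width $B-1$. Every nonempty subset of an interval of $N/64$ positions is then an Opt set. Hence summaries need $\Omega(N)$ bits on the row as well.

### 3.3 Automata

A product does not relate one field to another. We create such relations by intersecting two products whose field boundaries are staggered, and then erasing some of the fields. This follows the standard description of a regular language as the projection of a language defined by local conditions.

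Fix $b,s\ge1$. The *letters* are $\Sigma=[0,2^b)$, and the *states* are $Q=\{1,2,4,\dots,2^{s-1}\}$. An *$s$-state automaton of length $r$* is a list of relations $R_1,\dots,R_r\subseteq Q\times\Sigma\times Q$. It *accepts* the word $a=a_1\cdots a_r$ if there are states $q_0,\dots,q_r$ with $(q_{i-1},a_i,q_i)\in R_i$ for every $i$. Initial and final conditions can be included in $R_1$ and $R_r$.

Take

$$B=r(b+s+10)+s+6 .$$

Lay out $r+1$ state fields of width $s+5$, alternating with $r$ letter fields of width $b+5$. Together they occupy the lowest $B-1$ bits. The *code* $\langle a\rangle$ is the position with legal values in all fields, content $a_i$ in the $i$th letter field, content zero in every state field, and top bit zero. By Lemma 5,

$$d(\langle a\rangle,\langle a'\rangle)=\sum_iw(a_i-a_i').\tag{3}$$

**Theorem 7** *For every $s$-state automaton over $\Sigma$ that accepts at least one word, there is a tree $T$ with*

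$$\mathrm{Opt}(T)=\{\langle a\rangle: a\text{ is accepted}\}.$$

*The number of leaves is bounded in terms of $b$ and $s$ alone. For fixed $b$ and $s$, both $T$ and $\mathrm{mincost}(T)$ can be computed in time polynomial in $r$.*

**Proof.** Let $F$ be the set of all codes. Next consider positions with top bit zero, legal values in all fields, and contents $q_0,a_1,q_1,\dots,a_r,q_r$, where every $q_i$ is in $Q$. Let $E$ consist of those that satisfy $R_i$ for every even $i$, and let $O$ consist of those that satisfy $R_i$ for every odd $i$. Then $E\cap O$ represents the accepting runs and is nonempty.

The triples of fields constrained in $E$ are disjoint. Merge each triple into one field. Its five leading bits are still $00001$, so $E$ is a product of nonempty sets of legal values, with widths at most $b+2s+15$. The same holds for $O$ with different field boundaries, and for $F$ with no merging. Lemma 6 gives trees $T_E,T_O,T_F$ of bounded size that realize these sets. Put

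$$T_1=T_E\circ T_O,\qquad T_2=T_1\circ T_1,\qquad T_3=T_2\circ T_F,\qquad T=T_3\circ T_F .$$

Each state is one step from zero. Thus, if $z\in E$ carries the word $a'$, Lemma 5 applied to the unmerged fields gives

$$d(z,\langle a\rangle)=r+1+\sum_iw(a_i-a_i').\tag{4}$$

The tree $T_1$ has Opt set $E\cap O$, and $g_{T_1}\ge d(\cdot,E)$. Consequently, for all $z$ and $p$,

$$2g_{T_1}(z)+d(z,p)\ge g_{T_1}(z)+d(p,E).$$

The minimum of the left side over $z$ is $g_{T_2}(p)$, so $g_{T_2}\ge d(\cdot,E)$. If $p=\langle a\rangle$, then $d(p,E)\ge r+1$ by (4). Hence $g_{T_2}(p)=r+1$ exactly when some $z$ has $g_{T_1}(z)=0$ and $d(z,p)=r+1$. By (4) again, this happens exactly when $a$ is accepted.

At every position $p$ we now have

$$g_{T_2}(p)+d(p,F)\ge d(E,F)\ge r+1 .$$

The codes at which the left side equals $r+1$ are precisely those of accepted words. Thus $\mathrm{Opt}(T_3)\cap F$ is the desired set. It is nonempty, so it equals $\mathrm{Opt}(T)$.

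The values of $\mu$ at the four joins are $0$, $0$, $r+1$, and $0$. These determine the minimum cost. ∎

## 4 Lower bounds

We use the following hypotheses about deterministic algorithms for formulas with $v$ variables.

- **ETH** [7]. For some $\beta>0$, 3-SAT has no algorithm with running time $O(2^{\beta v})$.
- **SETH** [7]. For every $\beta<1$ there is a $k$ such that $k$-SAT has no algorithm with running time $O(2^{\beta v})$.
- **Gap-ETH** [4, 10]. There are $\beta,\delta,C>0$ with the following property. Among 3-CNF formulas with at most $Cv$ clauses, no algorithm with running time $O(2^{\beta v})$ distinguishes the satisfiable ones from those in which every assignment falsifies at least a fraction $\delta$ of the clauses.

We also use the sparsification lemma [8]. For fixed $k$ and $\eta>0$, it rewrites a $k$-CNF formula, in time $2^{\eta v}v^{O(1)}$, as a disjunction of at most $2^{\eta v}$ such formulas on the same variables, each with $O(v)$ clauses.

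Three devices in this section are borrowed. We pack variables into groups to preserve the base of the exponential, as in [9]. We enumerate some of the variables to obtain a product bound, as in [15]. We compare a linear gap with a quadratic total cost to bound approximation schemes, as in [11].

**Lemma 8** *Fix $b\ge1$. From a CNF formula with $v$ variables and $m\ge1$ nonempty clauses, one can compute in polynomial time an integer $K$ and a tree $T$ with $O(m)$ leaves and $B=(b+12)\lceil v/b\rceil+8$, such that the following hold.*

1. *If the formula is satisfiable, then $\mathrm{mincost}(T)=K$.*
2. *If every variable occurs in at most $\kappa$ clauses and every assignment falsifies at least $U$ clauses, then $\mathrm{mincost}(T)\ge K+U/(2b\kappa)$.*

*In particular, $\mathrm{mincost}(T)\le K$ if and only if the formula is satisfiable.*

**Proof.** Write an assignment as a word of $\lceil v/b\rceil$ letters, with $b$ variables per letter. A two-state automaton checks a clause by remembering whether it has seen a true literal. Let $T_j$ be the tree that Theorem 7 gives for clause $j$. Join $T_1,\dots,T_m$ in any order to obtain $T$, and put $K=\sum\mathrm{mincost}(T_j)$. The code of a satisfying assignment lies in every $\mathrm{Opt}(T_j)$, which proves the first part.

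Write the cost of any embedding as $K+t_1+t_2$. Here $t_1$ is the total excess over minimum cost inside the $T_j$, and $t_2$ is the length of the edges that join them. For all but at most $t_1$ clauses, the root of $T_j$ lies at the code of a word that satisfies clause $j$.

A walk around the joining edges visits all these codes and has length $2t_2$. By (3), the words all agree outside some set of at most $2t_2$ letter fields. Choose one of these words, or any word if there are none. It satisfies every clause except possibly the at most $t_1$ exceptional clauses and those with a variable in one of these fields. Hence

$$U\le t_1+2t_2b\kappa\le2b\kappa(t_1+t_2).$$

This proves the second part. For the last assertion, take $\kappa=m$ and $U=1$. ∎

**Theorem 9** *The following hold on the row and on the ring, for trees with $n$ leaves.*

1. *Deciding whether $\mathrm{mincost}(T)\le K$ is NP-complete.*
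2. *Under ETH, the minimum cost cannot be computed in time $2^{o(n+\log N)}$.*
3. *Under SETH, it cannot be computed in time $2^{o(n)}N^{1-\varepsilon}$ for any fixed $\varepsilon>0$.*
4. *Under SETH, it cannot be computed in time $O((nN)^{1-\varepsilon})$ for any fixed $\varepsilon>0$. For each fixed rational $\alpha>0$, this remains true on instances with $N^\alpha\le n\le N^\alpha\log^3N$.*
5. *Under Gap-ETH, no algorithm that takes $\varepsilon$ as input approximates the minimum cost within a factor $1+\varepsilon$ in time $2^{o(1/\varepsilon)}(n\log N)^{O(1)}$.*

**Proof.** *Parts 1–3.* An embedding, together with a path of at most $B$ steps for each edge, is a certificate of polynomial size. Lemma 8 gives NP-hardness.

After sparsification, the same reduction has $n=O(v)$ and $\log N=(1+12/b)v+O(1)$. With $b=1$ and $\eta$ small, this proves part 2. For part 3, choose $b$ and $\eta$ so that

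$$\beta=\eta+(1+12/b)(1-\varepsilon)<1 .$$

The supposed algorithm would solve $k$-SAT in time $2^{\beta v+o(v)}$ for every $k$, contrary to SETH.

*Part 4.* Consider one sparsified formula, and let $b$ be a large constant. The function $w$ takes at most $b+1$ values on $\Sigma$. Hence there is a set $\Sigma_0$ of $2^c$ letters, where $c=b-\lceil\log(b+1)\rceil$, on which $w$ has a constant value $\omega$.

We use two-state automata of length $r+1$, so that $B=(r+1)(b+12)+8$. Put $u=\lceil\alpha B\rceil$, and take the least $r$ for which $rc+u\ge v$. Adding $O(1)$ unused variables, we may assume that $v=rc+u$. Call a word *proper* if its first $r$ letters are in $\Sigma_0$ and its last letter is 0 or 1. Its first $r$ letters encode an assignment to the first $rc$ variables.

Fix an assignment $y$ to the other $u$ variables. For each clause, a two-state automaton accepts exactly the proper words that end in 1 or that, together with $y$, satisfy the clause. Join the trees given by Theorem 7 for these automata. Their Opt sets share all codes of proper words ending in 1. The join therefore has a known minimum cost, and its Opt set $S_y$ is their intersection. Lemma 2 with $\lambda=B$ gives a tree $T_y$ that realizes $S_y$, has $O(v^2)$ leaves, and has a known minimum cost.

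Let $o$ be the code of the all-zero word. By (3),

$$
d(o,S_y)=\begin{cases}r\omega&\text{if $y$ extends to a satisfying assignment,}\\ r\omega+1&\text{otherwise.}\end{cases}
$$

The tree $T_y\circ o$ has minimum cost $\mathrm{mincost}(T_y)+d(o,S_y)$, and its Opt set contains $o$. Join these trees over all $2^u$ choices of $y$ to obtain $T$. Their minimum costs add, so the formula is satisfiable if and only if

$$\mathrm{mincost}(T)<\sum_y\big(\mathrm{mincost}(T_y)+r\omega+1\big).$$

We have $n\ge2^u\ge N^\alpha$ and $n=O(2^uv^2)=O(N^\alpha\log^2N)$, so all sufficiently large instances lie in the stated range. Put $\rho=(b+12)/c$, which tends to 1 as $b$ grows. Then

$$u+B\le\rho v+O(1),\qquad u\le\frac{\alpha}{1+\alpha}\,\rho v+O(1).$$

Thus $nN\le2^{\rho v}v^{O(1)}$, while the construction takes time $2^uv^{O(1)}$. Choose $b$ and $\eta$ so that

$$\beta=\eta+\rho\max\Big(1-\varepsilon,\ \frac{\alpha}{1+\alpha}\Big)<1 .$$

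The supposed algorithm would again solve $k$-SAT in time $2^{\beta v+o(v)}$ for every $k$.

*Part 5.* Take $\beta,\delta,C$ and a formula as in Gap-ETH. After removing unused variables, we have at least $v/3$ clauses. (If fewer than $\beta v/2$ variables are used, exhaustive search suffices. Otherwise the removal changes $v$ by at most a constant factor, and we enlarge $C$ accordingly.)

Choose a constant $\kappa\ge6C/\beta$. At most $\beta v/2$ variables occur in more than $\kappa$ clauses. Try all assignments to these variables. Discard an assignment if it already falsifies a clause, and accept if it already satisfies every clause. Apply Lemma 8 with $b=1$ to each remaining formula.

The resulting trees have $n=O(v)$, $B=O(v)$, and $K\le2nB=O(v^2)$. In the satisfiable case, some tree has minimum cost equal to its threshold $K$. In the other case, every tree exceeds its threshold by at least $\delta v/(6\kappa)$. An approximation with a suitable $\varepsilon=\Theta(1/v)$ distinguishes the cases. The total time would be $2^{\beta v/2+o(v)}$, contrary to Gap-ETH. ∎

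## 5 Matching algorithms

In this section, arithmetic on costs and table indices takes unit time.

### 5.1 Exact evaluation

The first bound below is the dynamic program of Sankoff and Rousseau [13], specialized to a sparse graph. The second uses the familiar finite automaton for binary addition.

**Theorem 10** *On the row and on the ring, a minimum-cost embedding can be found in time $O(nN\log N)$, and also in time $2^{O(n)}\log N$.*

**Proof.** For the first bound, compute all profiles from the leaves upward by (1). At each node, the minimization is a shortest-path computation in a graph with $O(NB)$ unit edges and initial integer labels between 0 and $2B$. Breadth-first search with buckets takes time $O(NB)$. Record a minimizing $z$ for each $p$, and recover the embedding from the root downward.

For the second bound, we process the bits of all positions together, starting with the least significant. A shortest path uses each exponent below $B-1$ at most once, and it uses exponent $B-1$ at most twice. The path for a tree edge $(x,y)$ can therefore be described by digits $s_j\in[-2,2]$ at cost $\sum|s_j|$. By Lemma 1, such digits describe a path exactly when there are integer carries with $c_0=0$ and

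$$\pi_j(x)+s_j+c_j=\pi_j(y)+2c_{j+1},\qquad0\le j<B .$$

Here $\pi_j$ denotes bit $j$ of a position, and on the row we also require $c_B=0$. Induction gives $|c_j|\le2$.

Form a layered graph whose vertices in layer $j$ are the $5^{2n-2}$ vectors of carries $c_j$, with one entry per tree edge. An arc chooses bit $j$ of every internal node and digit $s_j$ of every edge, subject to the displayed equations. Its length is the sum of the absolute values of these digits. There are $2^{O(n)}$ arcs per layer. A shortest path from the zero vector to a permitted final vector gives an optimal embedding. ∎

### 5.2 Approximate evaluation on the ring

We cut addresses into short blocks and solve each block separately. The analysis uses the shifting ideas of Baker [2] and Arora [1], applied to bit indices and to addresses respectively.

Let $\ell=\lceil12/\varepsilon\rceil$ and $h=\lceil\log B\rceil$. Perform Steps 1–3 for every $\tau\in[0,\ell)$ and every $\theta\in P$ whose $B$-bit expansion has period $h$.

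**Step 1.** Add $\theta$ to every leaf position, modulo $N$.

**Step 2.** Cut each address between bits $t-1$ and $t$ whenever $0<t<B$ and $t\equiv\tau\pmod\ell$. Regard the values of the highest block as a ring, and those of every other block as a row.

**Step 3.** Find an optimal embedding in each block by the first algorithm of Theorem 10. Reassemble the blocks and subtract $\theta$ modulo $N$.

Return the embedding for which the sum of the block costs is least.

**Theorem 11** *For $0<\varepsilon\le1$, this algorithm finds an embedding on the ring of cost at most $(1+\varepsilon)\,\mathrm{mincost}(T)$ in time $2^{O(1/\varepsilon)}n\log^2N$.*

**Proof.** There are fewer than $2B\ell$ choices of $(\theta,\tau)$, and each takes time $O(nB2^\ell)$. This gives the time bound.

For a fixed choice, let $d'(p,q)$ be the sum of the distances between corresponding blocks of $p+\theta$ and $q+\theta$. This is a metric, and Step 3 finds an optimal embedding for it. Paths in the blocks can be scaled and concatenated, so $d\le d'$. It remains to show that, for uniformly random $\theta$ and $\tau$,

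$$\mathbb E\,d'(p,q)\le(1+12/\ell)\,d(p,q).\tag{5}$$

Indeed, summing (5) over an optimal embedding shows that some choice has small enough cost. By the triangle inequality, it suffices to prove (5) for $q\equiv p+2^j$ with $j<B$.

Suppose that adding $2^j$ to $p+\theta$ sends a carry across $c$ cuts. The last block that changes does so by one step. Each earlier block that changes, of width $W$ say, changes by $2^i-2^{W-1}-2^{W-1}$ for some $i<W$. Lemma 1 gives $d'(p,q)\le1+3c$.

A carry enters bit $t>j$ exactly when $(p+\theta)\bmod2^t\ge2^t-2^j$. This confines $\theta\bmod2^t$ to a cyclic interval of length $2^j$. Put $k=\min(h,t-j)$. Within that interval, bits $t-k$ through $t-1$ take at most two patterns. These bits of $\theta$ are uniformly distributed, so the probability of the carry is at most $2^{1-k}$. Summed over $j<t<B$, the probabilities total at most

$$2\sum_{i\ge1}2^{-i}+2B\,2^{-h}\le4 .$$

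Each $t$ is a cut with probability $1/\ell$, independently of $\theta$. Hence $\mathbb E\,c\le4/\ell$, which proves (5). ∎

## 6 Other variations

### 6.1 More dimensions

On a grid whose moves are parallel to the axes, distance is the sum of the distances along the axes. The embedding problem then separates by coordinate. If the sides are powers of two, our algorithms apply to each axis in turn, with wraparound required for Theorem 11. In any fixed dimension, the lower bounds hold with $N$ equal to the longest side, since all the leaves can be put on one line parallel to that side.

### 6.2 A prescribed destination

Requiring delivery of the result to a position $p$ amounts to solving $T\circ p$, as noted in [6]. Conversely, suppress the root of a given tree, which does not change its minimum cost, and regard one leaf as the destination. This gives an equivalent instance with a prescribed destination and one operand fewer. All the time bounds therefore hold for this variant too.

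### 6.3 Remaining cases

The translation in Step 1 uses wraparound. We have not obtained the running time of Theorem 11 on the row, although the lower bound holds there. Our reductions also use balanced subtrees of large constant size. They do not settle the complexity of expressions evaluated strictly from left to right, in which every operation has a leaf as one of its operands.
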